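# Bounded importance sampling with the fewest interactions for off-policy evaluation in contextual bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanilla importance sampling is a sum of independent terms but can leave the range of the rewards. Weighted importance sampling stays in range but couples all $n$ observations. This article determines how much coupling boundedness requires. For weights up to $w_{\max}$, a bounded, consistent estimator whose terms each involve at most $m$ observations exists if and only if $m\ge \pi/(2\arcsin w_{\max}^{-1/2})\sim\frac{\pi}{2}\sqrt{w_{\max}}$. If the terms must be non-negative, as in kernel weighted importance sampling, the threshold is $m\ge w_{\max}$. For weights of variance $\chi$, the minimax error is of order $\sqrt{\chi/n}+\chi/m^2$, and the constant in the second term is asymptotically $1/4$. Finally, every bounded symmetric estimator of this form has sub-Gaussian tails with variance proxy $O(m^2/n)$ when $n\ge m^3$, and $O(m^2\log(5m)/n)$ always, whatever the data distribution.

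## 1 Introduction

Off-policy evaluation (OPE) for contextual bandits estimates the value $J$ of an evaluation policy $\pi_e$ from $n$ independent observations $Z_i=(S_i,A_i,R_i)$ of state, action and reward, collected under a logging policy $\pi_l$. The importance weight $W=p_{\pi_e}(A|S)/p_{\pi_l}(A|S)$ satisfies $\mathbb E[W]=1$ and $\mathbb E[WR]=J$. Throughout, lowercase letters denote observed values, a bar denotes a sample mean, and $0/0=0$. The vanilla (VIS) and weighted (WIS) importance sampling estimators are
$$\hat J_{\rm VIS}=\overline{wr},\qquad \hat J_{\rm WIS}=\overline{wr}/\bar w .$$

### 1.1 Why count interactions?

Spear et al. (2026) introduced the State-WIS and Kernel-WIS estimators, which normalise each weight using only observations with equal or nearby states. Their aim was to retain both the independence of VIS and the boundedness of WIS. They regarded the resulting bias as the price of that combination, and hypothesised that strong interactions between observations are what make the tails of WIS hard to control.

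This suggests two questions. What is the least amount of interaction with which any bounded estimator can be accurate? And do boundedness and limited interaction, by themselves, control the tails?

### 1.2 Types of bounded estimators

An estimator has **order $m$** if it can be written as
$$\hat J=\sum_{I\subseteq\{1,\dots,n\},\ |I|\le m} f_I\big((z_i)_{i\in I}\big)\tag{1}$$
with bounded measurable terms $f_I$. It has **non-negative terms** if all $f_I\ge0$. It has **order $m$ given the states** if the terms may also depend on all of $s_1,\dots,s_n$.

For $\alpha\ge1$, an estimator is **$\alpha$-bounded** if, on every dataset,
$$0\le \hat J\le\alpha\max_i r_i .\tag{2}$$
This is the notion of Kallus and Uehara (2019), with the largest observed reward in place of an a priori bound. Only the sum is constrained, not its terms.

VIS with weights clipped at $\alpha$ is $\alpha$-bounded and has order 1. WIS is 1-bounded and has order $n$. If no state occurs more than $m$ times, State-WIS is 1-bounded and has order $m$ given the states, with non-negative terms. Kernel-WIS has order $m$ given the states, also with non-negative terms, if no kernel window contains more than $m$ observations.

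### 1.3 Related work

#### 1.3.1 Monte Carlo importance sampling

WIS on $m$ observations has bias $O(\mathbb E[W^2]/m)$ (Agapiou et al., 2017). Block and Polyanskiy (2023) showed that selecting one of $m$ draws incurs a total variation error of at least $\mathbb E(W-m)_+$. These results suggest that $m$ interacting observations can absorb weights up to about $m$. That is confirmed below for non-negative terms, but in general the right level is $m^2$.

#### 1.3.2 Importance sampling in OPE

Boundedness was emphasised by Robins et al. (2007) and Kallus and Uehara (2019). Ionides (2008) analysed clipping, and Kuzborskij et al. (2021) derived confidence bounds for WIS. Minimax lower bounds without an order constraint are due to Li et al. (2015). No earlier analysis of the order that boundedness requires is known to the author.

#### 1.3.3 Bounded polynomials

The lower bounds use the polynomial method (Nisan and Szegedy, 1994; Beals et al., 2001). The optimal polynomial is the success probability of amplitude amplification (Brassard et al., 2002), which also speeds up rejection sampling quadratically (Ozols et al., 2013). The estimators here are entirely classical. The better behaviour of polynomials with non-negative coefficients in $x$ and $1-x$ goes back to Lorentz (1963).

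Hoeffding (1963) obtained the variance proxy $O(m/n)$ for U-statistics whose *kernel* is bounded. Under (2) the kernel can be much larger than the statistic. On the Boolean cube, a symmetric function reduces to a univariate polynomial, and Filmus et al. (2016) bounded its influences in this way, in connection with the conjecture of Aaronson and Ambainis (2014). That reduction is unavailable for general observations. The proofs below borrow the grid argument of Ehlich and Zeller (1964), and the idea of a polynomial in a collision parameter from Zhandry (2012).

### 1.4 Contributions

The primary contribution is the exact trade-off between boundedness and order, attained by a new estimator, Fejér-WIS. Specifically:

- Theorem 1 gives the exact threshold for consistency, for every $m$ and $\alpha$, with and without non-negative terms.
- Theorems 2 and 3 cover unbounded weights, and give the minimax error and its sharp constant.
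- Theorem 4 extends Hoeffding's inequality from bounded kernels to bounded statistics, on an arbitrary sample space.

## 2 Methods

Both estimators below replace the factor $1/\bar w$ in WIS by a polynomial. Given a clipping level $K$ and a polynomial $g$ of degree $m$ with $g(0)=0$, set
$$x_i=\min(w_i,K),\qquad y_i=x_ir_i,\qquad \hat J=g(\bar x)\,\frac{\bar y}{\bar x}.\tag{3}$$
This is a polynomial of degree $m$ in two sample means, so it has order $m$ and is computed in linear time. It is $\alpha$-bounded whenever $0\le g\le\alpha$ on $[0,K]$.

### 2.1 Fejér-WIS estimator

Let $T_m$ be the Chebyshev polynomial, and define
$$\phi_m(x)=\frac{1-T_m(1-2x)}{2}=\sin^2(m\arcsin\sqrt x),\qquad M(m,\alpha)=\frac{1}{\sin^2\!\big(m^{-1}\arcsin\alpha^{-1/2}\big)} .$$
Fejér-WIS is (3) with $K=M=M(m,\alpha)$ and $g(x)=\alpha\phi_m(x/M)$, so that $g(1)=1$. The name reflects that $\phi_m(\sin^2\theta)/\sin^2\theta$ is a multiple of the Fejér kernel. For $\alpha=1$ and $m=3$, it clips at 4 and returns $\bar y(3-\bar x)^2/4$.

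For $\beta\in[0,\pi/2]$, one has $\sin\beta\le m\sin(\beta/m)\le\frac\pi2\sin\beta$. Hence
$$4\alpha m^2/\pi^2\le M\le\alpha m^2.\tag{4}$$

### 2.2 Positive-WIS estimator

Let $\psi_m(x)=c_mx(1-x)^{m-1}$, where $c_m\in[m,em]$ is chosen so that the maximum on $[0,1]$, attained at $1/m$, equals 1. Let $L=L(m,\alpha)\ge m$ solve $\alpha\psi_m(1/L)=1$. Since $mx\le\psi_m(x)\le emx$ on $[0,1/m]$,
$$\alpha m\le L\le e\alpha m,\qquad L(m,1)=m .$$
Positive-WIS is (3) with $K=L$ and $g(x)=\alpha\psi_m(x/L)$. It is a positive multiple of $\bar y\,(1-\bar x/L)^{m-1}$, so it has non-negative terms.

### 2.3 Theoretical results

Theorems 1 to 3 make the following assumptions:

1. $R\in[0,1]$;
2. $\pi_e$ is absolutely continuous with respect to $\pi_l$, and the weights are known;
3. an estimator may depend on $n$, both policies and the state distribution, but not on the reward distribution.

The two estimators above use only the pairs $(w_i,r_i)$. All proofs are in Appendix A.

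**Theorem 1 (Least order for consistency).** *Fix $m\ge1$, $\alpha\ge1$ and $w_{\max}\ge1$. Consider $\alpha$-bounded estimators of order $m$ that are consistent on every problem with $W\le w_{\max}$.*

*(a) Such an estimator exists if and only if $w_{\max}\le M(m,\alpha)$, that is,*
$$m\ \ge\ \frac{\arcsin\alpha^{-1/2}}{\arcsin w_{\max}^{-1/2}} .$$

*(b) One with non-negative terms exists if and only if $w_{\max}\le L(m,\alpha)$.*

*Both conditions remain necessary for estimators of order $m$ given the states, and for problems whose weights are bounded away from zero. If $\alpha=1$, $m\ge2$ and $W\le M$, then Fejér-WIS differs from WIS by at most $3(\bar w-1)^2$, so the two have the same $\sqrt n$-limit distribution.*

VIS is the endpoint $m=1$, $\alpha=w_{\max}$. For unbounded weights, order $m$ acts like clipping at a level proportional to $\alpha m^2$, for every pair of policies.

**Theorem 2 (Order acts as clipping).** *Fix the policies and the state distribution.*

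*(a) For every $n$ and every $\alpha$-bounded estimator of order $m$, some reward function gives*
$$J-\mathbb E\hat J\ge\mathbb E(W-\alpha m^2)_+ .$$
*With non-negative terms, the bound holds with $e\alpha m$ in place of $\alpha m^2$.*

*(b) Let $K=M$ for Fejér-WIS and $K=L$ for Positive-WIS. Put $\sigma^2=\mathbb E\min(W,K)^2$ and $\Lambda=\log(4/\delta)$. For every reward distribution, with probability at least $1-\delta$,*
$$|\hat J-J|\le\mathbb E(W-K)_++5\sqrt{\frac{2\sigma^2\Lambda}{n}}+\frac{5K\Lambda}{3n}.$$

Let $\mathcal E(n,m,\alpha)$ be the infimum, over $\alpha$-bounded estimators of order $m$, of the largest value of $\mathbb E|\hat J-J|$ over problems with $\operatorname{Var}W\le\chi$. Define $\mathcal E_+$ in the same way for non-negative terms.

**Theorem 3 (Minimax error).** *For $\chi\ge1$, up to absolute constants,*
$$\mathcal E\asymp\min\Big\{1,\sqrt{\frac\chi n}+\frac{\chi}{\alpha m^2}\Big\},\qquad \mathcal E_+\asymp\min\Big\{1,\sqrt{\frac\chi n}+\frac{\chi}{\alpha m}\Big\}.$$
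*If $\chi$ is fixed, $m\to\infty$ and $n/m^4\to\infty$, then*
$$\mathcal E(n,m,1)=(1+o(1))\frac{\chi}{4m^2}.$$
*The same statements hold for order $m$ given the states.*

The last result answers the second question of Section 1.1. It needs none of assumptions 1 to 3, so it also applies when the logging policy is misspecified.

**Theorem 4 (Tails of bounded estimators).** *Let $Z_1,\dots,Z_n$ be independent with a common law $P$ on any measurable space $\mathcal Z$. Let $f:\mathcal Z^n\to[0,1]$ be symmetric and of order $m$, and let $t>0$.*

*(a) For all $n$,*
$$\Pr(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{nt^2}{16m^2\log(5m)}\Big).$$

*(b) If $n\ge m^3$, then for an absolute constant $C$,*
$$\Pr(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{nt^2}{Cm^2}\Big).$$

The factor $m^2$ cannot be improved. For odd $m$ and fair binary observations, $f=\phi_m(\bar z)$ satisfies $n\operatorname{Var}f\to m^2/4$, because $|\phi_m'(1/2)|=m$. For comparison, the bounded differences inequality gives only the proxy $m^4/n$ (see Lemma 7).

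### 2.4 Order selection

When $w_{\max}$ is known, Theorem 1 prescribes the order. Table 1 gives examples.

| $w_{\max}$ | 2 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Arbitrary terms | 2 | 3 | 5 | 16 | 50 |
| Non-negative terms | 2 | 4 | 10 | 100 | 1000 |

*Table 1: The least order of a consistent 1-bounded estimator.*

When only $\chi\le n$ is known and $\alpha=1$, the unconstrained rate $\sqrt{\chi/n}$ requires order $m\asymp(\chi n)^{1/4}$. With non-negative terms it requires $m\asymp(\chi n)^{1/2}$. The saving therefore depends on cancellation between terms, which no choice of non-negative kernel or bandwidth in Kernel-WIS provides.

## 3 Limitations

### 3.1 The logarithm

Whether the logarithm in Theorem 4(a) can be removed for $n<m^3$ is left open. Theorem 4 also concerns order in the sense of (1). It does not cover order given the states, and so does not apply to Kernel-WIS.

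### 3.2 The notion of boundedness

Replacing (2) by the weaker condition $0\le\hat J\le1$ lowers the threshold of Theorem 1(a) for $\alpha=1$ by at most a factor of two (Remark 9). The exact threshold under that condition is not determined here.

### 3.3 Practical performance

Order is one of several possible measures of dependence. No claim is made that Fejér-WIS has a smaller error than WIS, and no experiments were run.

## 4 Conclusion

Boundedness forces interaction, but only at the square root of the level that local normalisation needs. A 1-bounded symmetric estimator of order $m$ resembles clipping at $m^2$ in two respects:

- it cannot recover the weight above $m^2$, and Fejér-WIS recovers the weight below $4m^2/\pi^2$;
- its variance is $O(m^2/n)$, up to a logarithm when $n<m^3$.

A natural next step is the Markov decision process setting, where terms could be restricted to single transitions from each trajectory.

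## Appendix A. Theoretical results

### A.1 Published results

The first two results are in Borwein and Erdélyi (1995). The other two are in Boucheron et al. (2013, Theorems 2.10 and 6.6).

**(P1) Bernstein–Szegő.** A real trigonometric polynomial $\Phi$ of degree at most $k$ with $|\Phi|\le1$ satisfies $\Phi'^2+k^2\Phi^2\le k^2$. In particular $|\Phi'|\le k$, and $\arccos\Phi$ is $k$-Lipschitz.

**(P2) Markov and Chebyshev.** Let $G$ be a polynomial of degree at most $k$ with $|G|\le1$ on $[-1,1]$. Then $|G'|\le k^2$ and $|G''|\le k^4/3$ on $[-1,1]$. For $|x|\ge1$, $|G(x)|\le T_k(|x|)\le\exp(k\sqrt{2(|x|-1)})$.

**(P3) Bernstein.** For i.i.d. $X_i\in[0,K]$ with $\mathbb EX^2\le\sigma^2$, the bound $|\bar X-\mathbb EX|\le\sqrt{2\sigma^2\Lambda/n}+K\Lambda/(3n)$ holds with probability at least $1-2e^{-\Lambda}$.

**(P4) Modified logarithmic Sobolev inequality.** Let $f$ be a bounded function of independent variables, and let $f_i$ be any bounded function of all but the $i$th. With $\tau_0(x)=e^x-x-1$, for all real $\lambda$,
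$$\lambda\mathbb E[fe^{\lambda f}]-\mathbb E[e^{\lambda f}]\log\mathbb E[e^{\lambda f}]\le\sum_i\mathbb E\big[e^{\lambda f}\tau_0(-\lambda(f-f_i))\big].$$

### A.2 Proofs of Theorems 1 and 2

**Lemma 5.** *Let $H$ be a set of state–action pairs with logging probability $p\in(0,1)$, and let $R=\mathbb 1_H(S,A)$. Every $\alpha$-bounded estimator of order $m$ satisfies*
$$\mathbb E\hat J\le\alpha\sin^2\big(\min\{m\arcsin\sqrt p,\pi/2\}\big)\le\alpha m^2p .$$
*With non-negative terms,*
$$\mathbb E\hat J\le\alpha\psi_m(\min\{p,1/m\})\le e\alpha mp .$$
*If neither $H$ nor $\pi_l$ depends on the state, these bounds also hold for order $m$ given the states.*

*Proof.* Let $Q$ be the logging law of $(S,A)$. Let $G(x)$ be the mean of $\hat J$ when the pairs are drawn independently from $xQ(\cdot|H)+(1-x)Q(\cdot|H^c)$, with rewards $\mathbb 1_H$. Then $\mathbb E\hat J=G(p)$. By (2), $0\le G\le\alpha$ on $[0,1]$ and $G(0)=0$.

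A term involving $j\le m$ observations contributes a linear combination of $x^k(1-x)^{j-k}$, $0\le k\le j$. Multiplying by $(x+(1-x))^{m-j}$ gives
$$G(x)=\sum_{k=1}^m\gamma_kx^k(1-x)^{m-k},$$
where $\gamma_k\ge0$ if the terms are non-negative.

The trigonometric polynomial $\Phi(\theta)=1-2G(\sin^2\theta)/\alpha$ has degree at most $2m$, with $|\Phi|\le1$ and $\Phi(0)=1$. By (P1), $\arccos\Phi(\theta)\le2m\theta$. Since $G(\sin^2\theta)=\alpha\sin^2(\frac12\arccos\Phi(\theta))$, the first bound follows.

If all $\gamma_k\ge0$, then $G/\psi_m$ is non-decreasing on $(0,1/m]$ and is at most $\alpha$ at $1/m$. This gives the second bound for $p\le1/m$, and it is immediate for larger $p$.

For the last statement, the actions are independent of the states, so the same argument applies conditionally on $s_1,\dots,s_n$. ∎

Two expansions are used below. By (P2), $|\phi_k''|\le2k^4/3$ on $[0,1]$. Also $\phi_k(0)=0$ and $\phi_k'(0)=k^2$, so
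$$|\phi_k(t/k^2)-t|\le t^2\qquad(0\le t\le k^2).\tag{5}$$
For $k\ge2$ and $M_k=M(k,1)$, the point $1/M_k$ is an interior maximum of $\phi_k$, with value 1. By (4), $k^4/(3M_k^2)\le\pi^4/48<3$, so
$$0\le1-\phi_k(u/M_k)\le3(u-1)^2\qquad(0\le u\le M_k).\tag{6}$$

**Lemma 6.** *For Fejér-WIS and Positive-WIS, with $X=\min(W,K)$ and $Y=XR$,*
$$|\hat J-J|\le\mathbb E(W-K)_++|\bar y-\mathbb EY|+4|\bar x-\mathbb EX| .$$

*Proof.* The first step is to show that $x\le g(x)\le1$ on $[0,1]$ and that $|g'|\le3$ on $[0,K]$.

For Fejér-WIS, write $x=M\sin^2\theta$, so that $g(x)=\alpha\sin^2m\theta$. If $x\le1$, then $m\theta\le\pi/2$. On that range $g$ increases, and $g(x)/x$ does not increase because $\tan m\theta\ge m\tan\theta$. Together with $g(1)=1$, this gives the first claim. Further, by (4),
$$|g'|=\frac{\alpha m}{M}\Big|\frac{\sin2m\theta}{\sin2\theta}\Big|\le\frac{\alpha m^2}M\le\frac{\pi^2}4 .$$

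For Positive-WIS, $g$ increases on $[0,L/m]\supseteq[0,1]$ and $g(x)/x$ does not increase. Also $|\psi_m'|\le c_m$, since $|(1-x)^{m-2}(1-mx)|\le1$ on $[0,1]$ for $m\ge2$. Hence $|g'|\le\alpha c_m/L\le e$.

Now put $b=\mathbb E(W-K)_+=1-\mathbb EX$. Then $0\le J-\mathbb EY\le b$, and
$$\hat J-J=(\bar y-\mathbb EY)+\eta-(J-\mathbb EY),\qquad \eta=(g(\bar x)-\bar x)\,\bar y/\bar x .$$
If $\bar x\le1$, then $0\le\eta\le1-\bar x\le b+|\bar x-\mathbb EX|$. If $\bar x>1$, then $|\eta|\le4(\bar x-1)\le4|\bar x-\mathbb EX|$. The claim follows in both cases. ∎

*Proof of Theorem 1.* If $W\le K$, then $\bar x\to1$ and $\bar y\to J$ almost surely. Since $g(1)=1$, both estimators are consistent.

For necessity, take two actions and state-independent policies. Let $\pi_l$ choose action 1 with probability $p=1/w_{\max}$, and let $\pi_e$ choose it with probability $1-\varepsilon$. Give reward 1 to action 1 and reward 0 to the other action. For small $\varepsilon>0$, the weights lie in $(0,w_{\max}]$ and $J=1-\varepsilon$.

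If $w_{\max}>M$, or if $w_{\max}>L$ and the terms are non-negative, Lemma 5 bounds $\mathbb E\hat J$ by a number below 1 that depends on neither $n$ nor $\varepsilon$. A bounded consistent estimator has $\mathbb E\hat J\to J$, which is a contradiction for small $\varepsilon$.

The comparison with WIS follows from (6), because Fejér-WIS then equals $\phi_m(\bar w/M)\hat J_{\rm WIS}$. ∎

*Proof of Theorem 2.* For (a), let $K=\alpha m^2$ or $K=e\alpha m$ as appropriate, and let $H=\{W>K\}$. Its probability $p$ is below 1 because $\mathbb EW=1$, and the case $p=0$ is immediate with zero rewards. By Lemma 5,
$$J-\mathbb E\hat J\ge\mathbb E[W\mathbb 1_H]-Kp=\mathbb E(W-K)_+ .$$
For (b), apply (P3) to $X$ and to $Y$ in Lemma 6. ∎

### A.3 Proof of Theorem 3

*Upper bounds.* Lemma 6 and the inequality $(w-K)_+\le w^2/(4K)$ give
$$\mathbb E|\hat J-J|\le\frac{1+\chi}{4K}+5\sqrt{\frac{1+\chi}n}.$$
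Here $K\ge4\alpha m^2/\pi^2$ for Fejér-WIS and $K\ge\alpha m$ for Positive-WIS. The zero estimator has error at most 1.

*Lower bounds.* Both constructions use two actions, state-independent policies, and zero reward on action 0.

First let $K=\alpha m^2$, or $K=e\alpha m$ for non-negative terms. Give action 1 reward 1, logging probability $p=\min\{\chi/(4K^2),1/(2K)\}$ and evaluation probability $2Kp$. Then
$$\operatorname{Var}W=(2K-1)^2\frac p{1-p}\le4K^2p\le\chi .$$
Lemma 5 gives
$$J-\mathbb E\hat J\ge Kp=\min\{\chi/(4K),1/2\}.\tag{7}$$

The second construction is the usual two-point argument. Give action 1 evaluation probability 1 and logging probability $p=1/(1+\chi)$, so that $\operatorname{Var}W=\chi$. Let its reward be Bernoulli with mean $\frac12\pm\eta$, where $\eta=\min\{1/4,(32np)^{-1/2}\}$. The two sample laws have Kullback–Leibler divergence at most $16np\eta^2\le1/2$, and hence total variation distance at most $1/2$. Every estimator therefore has error at least $\eta/2$ on one of them. With (7), this proves both rates.

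*Sharp constant.* The lower bound is (7). For the upper bound, split the order between small and large weights. Let $k=\lceil m^{3/4}\rceil$, $l=m-k$ and $K=M_k+l^2$, and put
$$u_i=\min(w_i,M_k),\qquad t_i=\min\{(w_i-M_k)_+,l^2\}.$$
Then $u_i+t_i=\min(w_i,K)=x_i$. With $\kappa_u=\overline{ur}/\bar u$, $\kappa_t=\overline{tr}/\bar t$ and $\lambda=\phi_l(\bar t/l^2)$, define
$$\hat J=\lambda\kappa_t+(1-\lambda)\,\phi_k(\bar u/M_k)\,\kappa_u .$$
This estimator is 1-bounded. It is a polynomial of degree $k+l=m$ in sample means, so it has order $m$.

By (5) and (6), $\hat J$ is within $\bar t^{\,2}+3(\bar u-1)^2$ of
$$\bar t\kappa_t+(1-\bar t)\kappa_u=\bar y+(1-\bar x)\kappa_u .$$
Let $b=\mathbb E(W-K)_+$. Both $b\kappa_u$ and $J-\mathbb EY$ lie in $[0,b]$, so the last display is within $b+|\bar y-\mathbb EY|+|\bar x-\mathbb EX|$ of $J$.

Both $\mathbb E\bar t$ and $1-\mathbb E\bar u$ lie between 0 and $\mathbb E(W-M_k)_+=O(k^{-2})$. Both means have variance at most $(1+\chi)/n$. Finally, $(w-K)_+\le(w-1)^2/(4(K-1))$. Thus, uniformly over problems,
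$$\mathbb E|\hat J-J|\le\frac{\chi}{4(K-1)}+O\big(m^{-3}+n^{-1/2}\big).$$
Since $K\sim m^2$ and $n^{-1/2}=o(m^{-2})$, the result follows. ∎

### A.4 Proof of Theorem 4(a)

If $f$ is symmetric of order $m\le n$, averaging (1) over permutations writes it as a U-statistic,
$$f(z)=\binom nm^{-1}\sum_{|I|=m}h(z_I),$$
with $h$ symmetric. No bound on the size of $h$ is used. Write $z_{-i}$ for $z$ with its $i$th entry removed.

**Lemma 7.** *Let $f$ be symmetric of order $m$ on $\mathcal Z^n$, with values in an interval of length $\Omega$. If $n\ge4m^2$, changing one argument changes $f$ by at most $4m^2\Omega/n$.*

*Proof.* Fix $y\in\mathcal Z^{n-1}$ and $x\in\mathcal Z$. Let $h_j$ be the mean of $h$ at $j$ copies of $x$ and a uniformly random set of $m-j$ entries of $y$. Define the polynomial
$$G(l)=\binom nm^{-1}\sum_{j=0}^m\binom lj\binom{n-l}{m-j}h_j ,$$
of degree at most $m$. For $l=1,\dots,n$, the value $G(l)$ is the mean of $f$ at $l$ copies of $x$ and $n-l$ random entries of $y$. In particular $G(1)=f(y,x)$, while $G(0)=h_0$ does not depend on $x$.

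Let $\Gamma=\max_{[0,n]}|G'|$. Every point of $[0,n]$ is within distance 1 of $\{1,\dots,n\}$, so $G$ has oscillation at most $\Omega+2\Gamma$ on $[0,n]$. By (P2), $\Gamma\le m^2(\Omega+2\Gamma)/n$, and hence $\Gamma\le2m^2\Omega/n$. Therefore $|f(y,x)-h_0|\le2m^2\Omega/n$ for every $x$. ∎

For $\rho\in[0,1]$, let $u_\rho(y,x)=\mathbb Ef(Y',x)$. Here $Y'$ is obtained from $y\in\mathcal Z^{n-1}$ by independently keeping each entry with probability $\rho$ and otherwise redrawing it from $P$.

**Lemma 8.** *Let $f$ be as in Theorem 4, with $n>16m^2$, and let $\rho<1$. For every $y$,*
$$\operatorname{Var}_{X\sim P}\,u_\rho(y,X)\le\frac{m^2}{(1-\rho)n^2}.$$

*Proof.* Put $\varepsilon=1-\rho$. Fix a bounded function $c$ with $\int c\,dP=0$ and $\int c^2dP=1$, and define
$$\ell(y)=\int u_\rho(y,x)c(x)\,P(dx),\qquad B=\sup_y|\ell(y)|<\infty .$$
For $z\in\mathcal Z^n$, consider
$$\mu_{i,\theta}=\rho\cos^2\theta\;\delta_{z_i}+(\sqrt\varepsilon\cos\theta+c\sin\theta)^2P .$$
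These are probability measures for every real $\theta$. Since $f$ has order $m$, the function $\Phi(\theta)=\int f\,d\bigotimes_i\mu_{i,\theta}$ is a trigonometric polynomial of degree at most $2m$, with values in $[0,1]$. Applying (P1) to $2\Phi-1$ gives $|\Phi'(0)|\le m$.

At $\theta=0$, the measure $\mu_{i,\theta}$ equals $\rho\delta_{z_i}+\varepsilon P$ and has derivative $2\sqrt\varepsilon\,cP$. By symmetry of $f$, it follows that $\Phi'(0)=2\sqrt\varepsilon\sum_i\ell(z_{-i})$. Thus
$$\Big|\frac1n\sum_i\ell(z_{-i})\Big|\le\frac m{2n\sqrt\varepsilon}.\tag{8}$$

The function $\ell$ is itself symmetric of order $m$, in $n-1\ge16m^2$ arguments. Up to permutation, $z_{-i}$ and $z_{-n}$ differ in at most one entry. Lemma 7 therefore gives
$$|\ell(z_{-i})-\ell(z_{-n})|\le\frac{8m^2B}{n-1}\le\frac B2 .$$
Since $z_{-n}$ is arbitrary, (8) yields $B\le m/(2n\sqrt\varepsilon)+B/2$. Hence $B\le m/(n\sqrt\varepsilon)$.

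For a given $y$ with non-zero variance, take $c$ to be the centred and normalised version of $u_\rho(y,\cdot)$. Then $\ell(y)$ is the standard deviation in question. ∎

*Proof of Theorem 4(a).* Assume $t\le1$ and $n>16m^2$, since otherwise the bound is trivial. Define
$$g_\rho(z)=\int f\,d\bigotimes_i\big(\rho\delta_{z_i}+(1-\rho)P\big),$$
so that $g_0=\mathbb Ef$ and $g_1=f$. Put $a_i=\int u_\rho(Z_{-i},x)P(dx)$ and $d_i=u_\rho(Z_{-i},Z_i)-a_i$. Then
$$g_\rho(Z)=a_i+\rho d_i\ \text{ for each }i,\qquad \partial_\rho g_\rho(Z)=\sum_id_i .$$

Given $Z_{-i}$, the variable $d_i$ is centred. By Lemma 7, it ranges over an interval of length at most $\Delta=4m^2/n$. Combining this with Lemma 8, its conditional variance is at most
$$V_\rho=\frac{m^2}{n^2}\min\Big\{4m^2,\frac1{1-\rho}\Big\}.$$

Let $|\lambda|\le1/\Delta$ and $\Psi(\rho)=\mathbb Ee^{\lambda g_\rho(Z)}$. Use $|e^s-1|\le2|s|$ for $|s|\le1$, and then Jensen's inequality $\mathbb Ee^{\lambda a_i}\le\Psi(\rho)$. This gives
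$$\Psi'(\rho)=\sum_i\mathbb E\big[e^{\lambda a_i}\,\lambda d_i\,(e^{\lambda\rho d_i}-1)\big]\le2\lambda^2nV_\rho\,\Psi(\rho).$$
Moreover,
$$\int_0^1nV_\rho\,d\rho=\frac{m^2}n\log(4em^2)\le v:=\frac{2m^2\log(5m)}n .$$
Therefore $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le2\lambda^2v$. The choices $\lambda=\pm t/(4v)$ satisfy $|\lambda|\le1/\Delta$ and give the bound $2e^{-t^2/(8v)}$. ∎

### A.5 Proof of Theorem 4(b)

Assume $n\ge\max\{m^3,2\}$ and $t\le1$, the other cases being trivial. Below, $C$ denotes absolute constants. The plan is to extend $f$ to a bounded polynomial in weights placed on the observations, and then to bound its leave-one-out differences.

*Extension.* For a probability vector $q$ on $\{1,\dots,n\}$ and real $\tau$, define
$$N_z(q,\tau)=\sum_{i_1,\dots,i_m}h(z_{i_1},\dots,z_{i_m})\prod_{k=1}^m\big(q_{i_k}+\tau\,\#\{j<k:i_j=i_k\}\big),$$
$$D(\tau)=\prod_{j=1}^{m-1}(1+j\tau).$$
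For $\tau\ge0$, the ratio $N_z/D$ is the mean of $h$ over $m$ draws from a Pólya urn with initial masses $q$ and reinforcement $\tau$. The draws are exchangeable, so this is also the mean of $f$ over $n$ draws. It therefore lies in $[0,1]$.

It follows that
$$G(\tau)=N_z(q,\tau)D(-\tau)=\frac{N_z(q,\tau)}{D(\tau)}\prod_{j=1}^{m-1}(1-j^2\tau^2)$$
is a polynomial in $\tau$ of degree at most $2m$, with values in $[0,1]$ on $[0,1/m]$. By (P2),
$$|G(-1/n)|\le T_{2m}(1+2m/n)\le e^{4\sqrt{m^3/n}}\le e^4 .$$
Also $\prod_{j<m}(1-j^2/n^2)\ge1-m^3/(3n^2)\ge2/3$. Hence
$$F_z(q)=N_z(q,-1/n)/D(-1/n)$$
is a polynomial of degree at most $m$ in $q$, and $|F_z|\le C_0=\frac32e^4$ on the simplex.

At the uniform vector $q^0$, tuples with a repeated index contribute zero, so $F_z(q^0)=f(z)$. If $q_i=0$, then $F_z(q)$ does not depend on $z_i$.

*Leave-one-out differences.* Let $e_i$ be the $i$th vertex of the simplex, and let $q^i$ be uniform on the other indices. Put $f_i=F_z(q^i)$ and $\xi_i=\nabla F_z(q^0)\cdot(e_i-q^0)$, so that $\sum_i\xi_i=0$.

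The polynomial $s\mapsto F_z((1-s)q^i+se_i)$ equals $f_i$ at $s=0$. At $s=1/n$ it equals $f$ and has derivative $n\xi_i/(n-1)$. By (P2), its first two derivatives on $[0,1]$ are bounded by $Cm^2$ and $Cm^4$. Thus
$$|f-f_i|\le\frac{Cm^2}n,\qquad\Big|f-f_i-\frac{\xi_i}{n-1}\Big|\le\frac{Cm^4}{n^2}.\tag{9}$$

Let $\varsigma^2=n^{-1}\sum_i\xi_i^2$. If $\varsigma>0$, then
$$q_i(\theta)=n^{-1}\big(\cos\theta+\varsigma^{-1}\xi_i\sin\theta\big)^2$$
defines a probability vector for every $\theta$. The trigonometric polynomial $F_z(q(\theta))$ has degree at most $2m$ and derivative $2\varsigma$ at $\theta=0$. By (P1), $\varsigma\le C_0m$. With (9) and $n\ge m^3$,
$$\sum_i(f-f_i)^2\le C\Big(\frac{m^2}n+\frac{m^8}{n^3}\Big)\le\frac{2Cm^2}n .$$

*Concentration.* There is therefore a number $v=Cm^2/n$ that bounds both $\sum_i(f-f_i)^2$ and $\max_i|f-f_i|$ on every dataset. Since $\tau_0(x)\le x^2$ for $|x|\le1$, (P4) gives
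$$\frac{d}{d\lambda}\Big(\frac1\lambda\log\mathbb Ee^{\lambda f}\Big)\le v\qquad(0<|\lambda|\le1/v).$$
Integrating from 0 gives $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le v\lambda^2$ for $|\lambda|\le1/v$. Taking $\lambda=\pm t/(2v)$ gives the bound $2e^{-t^2/(4v)}$. ∎

**Remark 9.** Suppose only that $0\le\hat J\le1$. In the two-action problem of Theorem 1, take $\varepsilon=0$. Let $G(x)$ be the mean in the proof of Lemma 5, minus the corresponding mean when all rewards are zero. Then $G$ has degree at most $m$, $|G|\le1$ and $G(0)=0$. Consistency requires $G(1/w_{\max})\to1$. By (P1), this forces $2m\arcsin w_{\max}^{-1/2}\ge\pi/2$, which is the claim of Section 3.2.
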